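# A short convergence proof for a derivative-free interior point method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study LOG-DFL, the derivative-free penalty-barrier method of Brilli, Liuzzi and Lucidi, and give a short, self-contained proof of its convergence to KKT points. After one normalization, the gradient of the merit function is asymptotically constant on a box containing all the linesearches of an iteration. A feasible descent direction for this constant vector would keep one of the linesearches from stopping. We also show that, when there are equality constraints, the original statement needs a relation between two exponents, which holds automatically for the quadratic penalty. We prove the theorem whenever this relation holds and give a counterexample whenever it fails.

## 1. Introduction

This paper concerns the problem

$$
\min f(x)\quad\text{s.t.}\quad g(x)\le 0,\quad h(x)=0,\quad l\le x\le u. \tag{1.1}
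$$

The functions $f:\mathbb R^n\to\mathbb R$, $g:\mathbb R^n\to\mathbb R^m$ and $h:\mathbb R^n\to\mathbb R^q$ are of class $C^1$, but only their values are available. The bounds $l<u$ are finite. We put

$$
X=\{x: l\le x\le u\},\qquad \Omega=\{x\in X: g(x)<0\},
$$

and suppose that $\Omega\neq\emptyset$. On $\Omega$ we use the merit function

$$
P(x;\epsilon)=f(x)-\epsilon\sum_{\ell=1}^m\log(-g_\ell(x))+\frac1{\epsilon^{s}}\sum_{j=1}^q|h_j(x)|^\nu,\qquad \nu>1,\ s>0 .
$$

Brilli, Liuzzi and Lucidi [4] take $s=1$. Leaving $s$ free does not lengthen the proof.

Their Algorithm LOG-DFL performs coordinate linesearches on $P$. It reduces $\epsilon$ when the stepsizes are at most $\epsilon^p$, with $p>1$, and at most the squared slacks of the inequalities. Their main result [4, Theorem 4.4] states that, under the Mangasarian–Fromovitz constraint qualification (MFCQ), the iterates at which $\epsilon$ is reduced accumulate only at stationary points. We prove this result when

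$$
q=0\qquad\text{or}\qquad p(\nu-1)>s. \tag{C}
$$

For $s=1$ and $\nu\ge2$, condition (C) is automatic. The statement in [4] allows every $\nu>1$ and $p>1$, and **in that generality it is false**: Section 5 gives a counterexample for each choice of exponents with $p(\nu-1)\le s$. Our proof therefore covers all the exponents for which the theorem is true. Comments on [4] refer to the arXiv text of 2021; we have not examined the text of the journal version.

The analysis in [4] builds on the sequential penalty method of [6]. It extracts a failed step for each direction by a case distinction, shortens that step so that its segment lies in $\Omega$, and selects a mean value point. An appendix compares the multiplier estimates at these points and proves that they are bounded. Feasibility and stationarity then come from two further passages to the limit. In [3] the approach is adapted to direct search, with $s=\nu-1$ and $1<\nu\le2$. That proof also uses shortened steps, a technical appendix and a separate limit for feasibility. A nonsmooth variant is studied in [1], with stationarity results for inequality constraints only.

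Here one estimate (Proposition 4.2) and one property of the linesearch replace those steps. Several ingredients are known:

- Normalizing the multipliers together with the coefficient of $f$ is the device of McShane's proof of the Fritz John conditions [7]; see also [2]. A related normalization occurs inside the boundedness argument of [4].
- That the updating test makes a whole neighborhood of the iterate strictly feasible is shown, for mesh adaptive direct search, in [1, Proposition 3.6(i)]. Ratios of slacks are also estimated in the appendix of [4].
- That short steps along a descent direction must succeed is the basic principle of direct search [5].
- Propositions 3.1 and 4.1 condense the corresponding arguments of [3, 4].

Our contribution is the way these are combined, together with the exact range (C). No result from the references is used without proof.

Section 2 fixes the notation. Section 3 treats the linesearches for fixed $\epsilon$. Section 4 states the algorithm and proves the theorem. Section 5 contains the counterexample, and Section 6 some final comments.

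## 2. Notation and preliminary results

We write $\|\cdot\|$ for the maximum norm, $e^1,\dots,e^n$ for the coordinate vectors, and $D=\{\pm e^1,\dots,\pm e^n\}$. For $x\in X$, the cone of feasible directions of the box is

$$
D(x)=\{d:\ d_i\ge0\text{ if }x_i=l_i,\quad d_i\le 0\text{ if }x_i=u_i\}.
$$

It contains $X-x$. Splitting a vector into its coordinates shows that $D(x)$ is generated by $D\cap D(x)$. A direction $d\in D\cap D(x)$ points toward a bound that is inactive at $x$, so there is $\rho>0$ such that

$$
y+td\in X\qquad\text{whenever } y\in X,\ \|y-x\|\le\rho,\ 0\le t\le\rho. \tag{2.1}
$$

The next two definitions are those of [4].

**Definition 2.1 (MFCQ).** The MFCQ holds at $x\in X$ if:

(a) the only $\mu\in\mathbb R^q$ with $\sum_j\mu_j\nabla h_j(x)^Td\ge0$ for all $d\in D(x)$ is $\mu=0$;

(b) some $\hat d\in D(x)$ satisfies $\nabla h_j(x)^T\hat d=0$ for all $j$, and $\nabla g_\ell(x)^T\hat d<0$ for all $\ell$ with $g_\ell(x)\ge0$.

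**Definition 2.2 (stationary point).** A feasible point $x$ of (1.1) is stationary if there are $\lambda\ge0$ and $\mu$ such that $\lambda^Tg(x)=0$ and

$$
\Big(\nabla f(x)+\sum_\ell\lambda_\ell\nabla g_\ell(x)+\sum_j\mu_j\nabla h_j(x)\Big)^T(z-x)\ge0\qquad\text{for all } z\in X .
$$

Let $\phi(t)=\nu\,\mathrm{sgn}(t)|t|^{\nu-1}$ be the derivative of $|t|^\nu$. It is a homeomorphism of $\mathbb R$. Let $A(x)$ be the matrix whose columns are the gradients at $x$ of $f,g_1,\dots,g_m,h_1,\dots,h_q$. For $x\in\Omega$ we then have

$$
\nabla P(x;\epsilon)=A(x)\,w(x;\epsilon),
$$

where

$$
w=(1,\lambda,\mu),\qquad \lambda_\ell(x;\epsilon)=\frac{\epsilon}{-g_\ell(x)},\qquad \mu_j(x;\epsilon)=\frac{\phi(h_j(x))}{\epsilon^s}. \tag{2.2}
$$

## 3. The linesearches when $\epsilon$ is fixed

Fix $\gamma>0$ and $\theta,\delta\in(0,1)$. Given $y\in\Omega$ and $d\in D$, call a step $t$ *acceptable* along $d$ if

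$$
t>0,\qquad y+td\in\Omega,\qquad P(y+td;\epsilon)\le P(y;\epsilon)-\gamma t^2 .
$$

An acceptable step $\hat\alpha$ is enlarged as follows.

> **Expansion Step.** Let $b=\max\{t: y+td\in X\}$ and $\alpha\leftarrow\hat\alpha$. While $\alpha<b$ and $\min\{b,\alpha/\delta\}$ is acceptable, set $\alpha\leftarrow\min\{b,\alpha/\delta\}$. Return $\alpha$.

The loop ends because $b$ is finite. At that moment $\alpha/\delta$ either exceeds $b$ or has just been rejected. Hence the output satisfies

$$
\alpha\text{ is acceptable and }\alpha/\delta\text{ is not.} \tag{3.1}
$$

Iteration $k$ starts from $x_k\in\Omega$, with tentative steps $\tilde\alpha_k^i>0$ and directions $d_k^i\in\{\pm e^i\}$, and visits each coordinate once.

> **Sweep.** Set $y_k^1=x_k$. For $i=1,\dots,n$:
>
> 1. For $d=d_k^i$ and then $d=-d_k^i$, choose a trial step $\hat\alpha\in[0,\tilde\alpha_k^i]$ with $y_k^i+\hat\alpha d\in\Omega$. Stop at the first acceptable one.
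> 2. If one is found, let $\alpha_k^i$ be the output of the Expansion Step, and set $\tilde\alpha_{k+1}^i=\alpha_k^i$ and $d_{k+1}^i=d$. Otherwise set $\alpha_k^i=0$, $\tilde\alpha_{k+1}^i=\theta\tilde\alpha_k^i$ and $d_{k+1}^i=d_k^i$.
> 3. Set $y_k^{i+1}=y_k^i+\alpha_k^id_{k+1}^i$.

Two conventions are implicit in [4]. The first is that the move is made along the successful direction. The second is:

**(T)** The trial step is positive if the whole segment from $y_k^i$ to $y_k^i+\tilde\alpha_k^id$ lies in $\Omega$.

Without such a rule one could always take $\hat\alpha=0$ and never move. We use (T) only to exclude the zero steps that are also excluded in the proof of [4, Proposition 4.3]. The trial steps are otherwise arbitrary.

Each sweep determines

$$
\Delta_k=\max_{1\le i\le n}\{\tilde\alpha_k^i,\alpha_k^i\},\qquad (g_{\min})_k=\min_{1\le i\le n+1,\ 1\le\ell\le m}|g_\ell(y_k^i)| .
$$

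The following is all we need to know about a fixed parameter.

**Proposition 3.1.** *Suppose that all sweeps with $k\ge k_0$ use the same $\epsilon$, and that $P(x_{k+1};\epsilon)\le P(y_k^{n+1};\epsilon)$ for these $k$. Then $\Delta_k\to0$ and $\inf_{k\ge k_0}(g_{\min})_k>0$.*

*Proof.* Since $X$ is compact, each term of $P(\cdot;\epsilon)$ is bounded below on $\Omega$. At the points $y_k^i$, $k\ge k_0$, the sum of the terms is at most $P(x_{k_0};\epsilon)$. Thus each $-\log(-g_\ell(y_k^i))$ is bounded above, which is the second assertion.

The inequality $P(x_{k+1};\epsilon)\le P(x_k;\epsilon)-\gamma\sum_i(\alpha_k^i)^2$ gives $\alpha_k^i\to0$. Since $\tilde\alpha_{k+1}^i\le\theta\tilde\alpha_k^i+\alpha_k^i$ and $\theta<1$, also $\tilde\alpha_k^i\to0$. ∎

## 4. The main algorithm

The method of [4] follows each sweep with a test on the parameter.

> **Algorithm LOG-DFL.**
>
> **Data.** $x_0\in\Omega$, $\epsilon_0>0$, $p>1$, $\tilde\alpha_0^i>0$ and $d_0^i=e^i$ for $i=1,\dots,n$.
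>
> For $k=0,1,2,\dots$:
>
> **Step 1.** Perform the Sweep with $\epsilon=\epsilon_k$.
>
> **Step 2.** If $\Delta_k\le\min\{\epsilon_k^p,(g_{\min})_k^2\}$, set $\epsilon_{k+1}=\theta\epsilon_k$. Otherwise set $\epsilon_{k+1}=\epsilon_k$.
>
> **Step 3.** Choose any $x_{k+1}\in\Omega$ with $P(x_{k+1};\epsilon_k)\le P(y_k^{n+1};\epsilon_k)$.

Let $K=\{k:\epsilon_{k+1}<\epsilon_k\}$. Since $y_k^1=x_k$, the test gives

$$
\Delta_k\le\epsilon_k^p\quad\text{and}\quad |g_\ell(x_k)|\ge\sqrt{\Delta_k}\qquad\text{for all }k\in K\text{ and all }\ell. \tag{4.1}
$$

### 4.1. Convergence analysis

We first check that the test is passed infinitely often.

**Proposition 4.1.** *The set $K$ is infinite, $\epsilon_k\to0$, and $\Delta_k\to0$ along $K$.*

*Proof.* If $K$ were finite, $\epsilon_k$ would be eventually constant. By Proposition 3.1 the test would then hold for all large $k$, a contradiction. So $\epsilon_k$ is multiplied by $\theta$ infinitely often, and (4.1) gives the last assertion. ∎

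Let $\bar x$ be a limit point of $\{x_k\}_K$, and put $N_k=\|w(x_k;\epsilon_k)\|\ge1$. By compactness of the unit sphere, there is an infinite set $\bar K\subseteq K$ along which

$$
x_k\to\bar x,\qquad \frac{w(x_k;\epsilon_k)}{N_k}\to\bar w=(\bar w_0,\bar\lambda,\bar\mu)\ne0 . \tag{4.2}
$$

In the rest of this section, $k$ ranges over $\bar K$. Define

$$
v=A(\bar x)\bar w,\qquad r_k=\Delta_k/\delta,\qquad B_k=\{z\in X:\|z-x_k\|\le r_k\}.
$$

The next proposition shows that the normalized gradient is close to $v$ on the whole box $B_k$.

**Proposition 4.2.** *Assume (C). Then $B_k\subseteq\Omega$ for large $k$, and*

$$
\sup_{z\in B_k}\Big\|\frac{\nabla P(z;\epsilon_k)}{N_k}-v\Big\|\to0 .
$$

*Proof.* Take arbitrary points $z_k\in B_k$. Then $z_k\to\bar x$ and $A(z_k)\to A(\bar x)$. It therefore suffices to show that $z_k\in\Omega$ for large $k$ and that $w(z_k;\epsilon_k)/N_k\to\bar w$. The first component of $w$ does not depend on the point. For the others, we use that $g$ and $h$ are Lipschitz on $X$, so that they change by $O(\Delta_k)$ from $x_k$ to $z_k$.

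By (4.1),

$$
\frac{g_\ell(z_k)}{g_\ell(x_k)}=1+O\big(\sqrt{\Delta_k}\big)\to1 .
$$

Hence $z_k\in\Omega$ for large $k$, and $\lambda_\ell(z_k;\epsilon_k)/N_k\to\bar\lambda_\ell$.

If $q>0$, put $c_k=(\epsilon_k^sN_k)^{-1/(\nu-1)}$, so that $\mu_j(z;\epsilon_k)/N_k=\phi(c_kh_j(z))$. By (4.2), $c_kh_j(x_k)\to\phi^{-1}(\bar\mu_j)$. By (4.1), (C) and $N_k\ge1$,

$$
c_k\Delta_k\le\epsilon_k^{\,p-s/(\nu-1)}\to0 . \tag{4.3}
$$

Thus $c_kh_j(z_k)$ has the same limit as $c_kh_j(x_k)$, and $\mu_j(z_k;\epsilon_k)/N_k\to\bar\mu_j$. ∎

We can now prove the main result.

**Theorem 4.3.** *Assume (C), and let $\{x_k\}$ be generated by Algorithm LOG-DFL. Every limit point $\bar x$ of $\{x_k\}_K$ at which the MFCQ holds is a stationary point of (1.1).*

*Proof.* With the notation above, we claim that

$$
v^Td\ge0\qquad\text{for all }d\in D(\bar x). \tag{4.4}
$$

If not, $v^Td=-2\eta<0$ for some generator $d=\pm e^i$ of $D(\bar x)$. The point $y_k^i$ differs from $x_k$ only in the first $i-1$ coordinates, and by at most $\Delta_k$ in each. So $y_k^i+td\in B_k$ for all $t$ in the interval

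$$
J_k=\{t\in[-r_k,r_k]: y_k^i+td\in X\}.
$$

Let $k$ be large. Then $[0,r_k]\subseteq J_k$ by (2.1), and Proposition 4.2 gives $B_k\subseteq\Omega$ and

$$
\nabla P(y_k^i+td;\epsilon_k)^Td\le-\eta N_k\le-\eta\le-\gamma r_k\qquad\text{for all }t\in J_k .
$$

Integrating from $0$, we see that every step in $(0,r_k]$ is acceptable along $d$, and none is acceptable along $-d$. Trial steps are at most $\Delta_k$, and the one along $d$ is positive by (T). Whichever sign is tried first, the Expansion Step is therefore run along $d$. Its output satisfies $0<\alpha_k^i/\delta\le\Delta_k/\delta=r_k$, so $\alpha_k^i/\delta$ is acceptable. This contradicts (3.1) and proves (4.4).

Clearly $\bar x\in X$, $g(\bar x)\le0$, $\bar w_0\ge0$ and $\bar\lambda\ge0$. From (2.2), (4.2) and $\epsilon_k\to0$ we also get

$$
\bar\lambda_\ell\, g_\ell(\bar x)=-\lim\frac{\epsilon_k}{N_k}=0,\qquad
\bar w_0\,\phi(h_j(\bar x))=\lim\epsilon_k^s\,\frac{\mu_j(x_k;\epsilon_k)}{N_k}=0 . \tag{4.5}
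$$

Suppose that $\bar w_0=0$. For the direction $\hat d$ of Definition 2.1(b), relations (4.4) and (4.5) give

$$
0\le v^T\hat d=\sum_{\ell:\,g_\ell(\bar x)=0}\bar\lambda_\ell\nabla g_\ell(\bar x)^T\hat d ,
$$

which forces $\bar\lambda=0$. Then (4.4) and Definition 2.1(a) force $\bar\mu=0$, contrary to $\bar w\ne0$.

Hence $\bar w_0>0$, and (4.5) gives $h(\bar x)=0$. By (4.4) and (4.5), $\bar x$ is stationary with multipliers $\bar\lambda/\bar w_0$ and $\bar\mu/\bar w_0$. ∎

## 5. A counterexample outside condition (C)

When (C) fails, the penalty can grow quickly enough to block every coordinate step, even on a convex problem.

**Proposition 5.1.** *Let $\nu>1$ and $p>1$ satisfy $p(\nu-1)\le s$, and let $\gamma>0$ and $\theta,\delta\in(0,1)$ be arbitrary. There are an instance of (1.1) and a run of LOG-DFL whose iterates all equal a nonstationary point at which the MFCQ holds.*

*Proof.* Write $x=(\xi,\zeta)$ and take

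$$
X=[-1,1]^2,\qquad f=\theta^{\nu-1}(\xi+\zeta),\qquad g=\xi^2+\zeta^2-3,\qquad h=\xi-\zeta .
$$

Here $\Omega=X$. At the origin no bound or inequality is active and $\nabla h\ne0$, so the MFCQ holds. The origin is not stationary, because $\nabla f$ is not a multiple of $\nabla h$.

Start from $x_0=0$ and $\epsilon_0=\tilde\alpha_0^1=\tilde\alpha_0^2=1$. Use the full trial steps $\hat\alpha=\tilde\alpha_k^i$, and take $x_{k+1}=y_k^{n+1}$. We show by induction that

$$
x_k=0,\qquad \tilde\alpha_k^1=\tilde\alpha_k^2=\theta^k\ge\theta\epsilon_k^p .
$$

This is true for $k=0$. Assume it for $k$, and let $t=\theta^k$ and $d\in D$. The barrier term is smallest at the origin, and $\epsilon_k\le1$. Therefore

$$
P(td;\epsilon_k)-P(0;\epsilon_k)\ge-\theta^{\nu-1}t+\frac{t^\nu}{\epsilon_k^{s}}\ge\theta^{\nu-1}t\,\big(\epsilon_k^{\,p(\nu-1)-s}-1\big)\ge0 .
$$

All trials fail, so $x_{k+1}=0$, $\tilde\alpha_{k+1}^i=\theta^{k+1}$, $\Delta_k=\theta^k$ and $(g_{\min})_k=3$. If the test in Step 2 fails, then $\theta^k>\epsilon_k^p=\epsilon_{k+1}^p$. If it holds, then $\theta^k\ge\theta\epsilon_k^p\ge(\theta\epsilon_k)^p=\epsilon_{k+1}^p$. In both cases $\theta^{k+1}\ge\theta\epsilon_{k+1}^p$, which completes the induction. ∎

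The discrepancy with [4] arises in its appendix. The quantity whose variation is bounded there is $|h_j/\epsilon|^{\nu-1}$, whereas for $s=1$ the multiplier estimate has modulus $\nu|h_j|^{\nu-1}/\epsilon$. The missing factor $\nu\epsilon^{\nu-2}$ is unbounded when $\nu<2$.

## 6. Concluding remarks

With $s=1$, Theorem 4.3 and Proposition 5.1 settle the statement of [4] for every choice of $\nu>1$ and $p>1$. The proof needs only $C^1$ data and the MFCQ at the limit point under consideration. Boundedness of the multiplier estimates along $\bar K$, the hardest step in [4], is now a consequence, since $N_k\to1/\bar w_0$.

With the weight $s=\nu-1$ used in [3], condition (C) reduces to $p>1$. This change of weight therefore makes the convergence theorem for LOG-DFL valid for all $\nu>1$ and $p>1$.

Finally, limit points of $\{x_k\}_K$ that satisfy the MFCQ are feasible even without (C). That condition served only to obtain $c_k\Delta_k\to0$ in (4.3). If $h_j(\bar x)\neq0$ for some $j$, then $\epsilon_k^sN_k\ge|\phi(h_j(x_k))|$ stays away from zero for large $k\in\bar K$. So $c_k$ is bounded and $c_k\Delta_k\to0$ anyway. The proof of Theorem 4.3 then gives $h(\bar x)=0$, a contradiction.
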